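# Towards Understanding Hyperoptimizer Towers: A Sharp Sensitivity Law for Every Height

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient descent tunes the step size of gradient descent by gradient descent, and repeating the construction gives a tower of hyperoptimizers. Baydin et al. and Chandra et al. hypothesized that taller towers are less sensitive to their initial step sizes. The evidence so far is empirical, and existing theory stops at height one. We determine when the hypothesis holds for towers of plain gradient steps. On every smooth objective that is bounded below, a tower of height $n$ with a small initial step size $a$ at each level learns a step size of order $a^{1/(n+1)}$. Under a nondegeneracy condition, the same exponent governs the running time with stochastic gradients. For convex objectives we prove matching bounds whose constants do not depend on the height, which may be infinite. They show a phase transition in the initial gradient norm $G$. If $G<1$, the benefit saturates at height about $\log_2\log(1/a)$. If $G=1$, a tower of height $\Theta(\log(1/a))$ learns a step size of constant order. If $G>1$ and the objective is strongly convex, then for all $a$ outside a sparse set the tower diverges exactly when its height reaches an explicit threshold.

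## 1 Introduction

The performance of gradient descent depends strongly on its step size. One way to avoid tuning it by hand is to differentiate the loss with respect to the step size and update it along with the weights. This idea goes back to Sutton [15] and Almeida et al. [1], and was developed for deep learning by Baydin et al. [3] under the name hypergradient descent. The update has a step size of its own, which can be tuned in the same way. Baydin et al. hypothesized that continuing this recursion would make the method more robust to the hyperparameter left at the top.

Chandra et al. [5] implemented such towers at arbitrary height and tested the hypothesis. The preprint version of their paper initializes every level with the same step size and reports three effects. Taller towers are less sensitive to that step size. The improvement stops after five or six levels. It also appears only when the step size is too small, and not when it is too large.

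To our knowledge, none of these effects has been proved. Convergence analyses of hypergradient descent [3, 6, 8, 13] treat a single hyper-level, and the strongest ones add safeguards to the update. Taller towers are harder because the degree of the update, as a polynomial in past gradients, doubles with each level. Since nothing clips the step sizes, even their boundedness requires an argument.

This paper analyzes the unmodified tower at every height. We first write its step size as a sum over paths through the levels (Section 3). We then prove that at fixed height the learned step size is $\Theta(\max_k a_k^{1/(k+1)})$, where $a_k$ is the initial value of level $k$ (Section 4.1). Thus $n$ levels reduce the cost of a step size $a$ that is too small from $\Theta(1/a)$ iterations to $\Theta(a^{-1/(n+1)})$. For convex objectives we make the law uniform in the height (Section 4.2) and derive the phase transition at $G=1$ (Section 4.3). We extend the fixed-height law to stochastic gradients (Section 4.4), and compare the results with the three reported effects (Section 5).

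## 2 Background

### 2.1 Gradient Descent with Varying Step Sizes

Throughout, $f:\mathbb R^d\to\mathbb R$ is bounded below and has an $L$-Lipschitz gradient. The iterates are $w_{t+1}=w_t-\alpha_tg_t$, where $g_t=\nabla f(w_t)$ except in Section 4.4. We write
$$G=\|\nabla f(w_0)\|>0,\qquad \Delta=f(w_0)-\inf f,\qquad D=L\Delta/G^2 .$$
The standard inequality $\|\nabla f(w)\|^2\le 2L(f(w)-\inf f)$ gives $D\ge 1/2$. If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, then $D\le\kappa/2$. For $\varepsilon\in(0,1)$, the running time is
$$\tau_\varepsilon=\min\{t:\|\nabla f(w_t)\|\le\varepsilon G\}.$$

We use the following textbook facts [14].

**Lemma 2.1.** *Let $0<\alpha_t\le 1/(2L)$. Then $f(w_{t+1})\le f(w_t)-\frac34\alpha_t\|g_t\|^2$ and $\|g_{t+1}-g_t\|\le L\alpha_t\|g_t\|$. If $f$ is $\mu$-strongly convex with $\mu\ge0$, then also $\|g_{t+1}\|\le(1-\mu\alpha_t)\|g_t\|$.*

The last claim follows by applying the $(1-\mu\alpha_t)$-Lipschitz map $w\mapsto w-\alpha_t\nabla f(w)$ to $w_t$ and $w_{t+1}$.

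Suppose that $0<\alpha_t\le\alpha^+\le 1/(2L)$ for all $t$, and that $\alpha_t\ge\alpha^-$ from iteration $T$ on. Lemma 2.1 gives
$$\frac{\log(1/\varepsilon)}{2L\alpha^+}\le\tau_\varepsilon\le T+\Big\lceil\frac{4D}{3L\alpha^-\varepsilon^2}\Big\rceil. \tag{1}$$
Under strong convexity, the last term can be replaced by $\lceil\log(1/\varepsilon)/(\mu\alpha^-)\rceil$. Two-sided bounds on the step size therefore give two-sided bounds on the running time.

### 2.2 Mathematical Formulation of Hyperoptimizer Towers

A tower of height $n$ [5] keeps step sizes $\alpha^{(0)}_t,\dots,\alpha^{(n)}_t$ with initial values $\alpha_0^{(k)}=a_k>0$. The weights use $\alpha_t=\alpha^{(0)}_t$, and the top level stays equal to $a_n$. At iteration $t\ge1$ the other levels are updated from the top down:
$$\alpha^{(k)}_t=\alpha^{(k)}_{t-1}+\alpha^{(k+1)}_t\,p^{(k)}_t,\qquad p^{(k)}_t=-\frac{\partial f(w_t)}{\partial\alpha^{(k)}_{t-1}}. \tag{2}$$
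The derivative is taken through the updates of iteration $t-1$, with the gradients used in those updates held fixed. No step size is updated at iteration $0$, so we set $p_0^{(k)}=0$.

Height $0$ is gradient descent, and height $1$ is hypergradient descent. We say that the tower is *initialized at $a$* if $a_k=a$ for all $k$.

## 3 The Gradients of a Hyperoptimizer Tower

### 3.1 The Gradients of a Tower of Height Two

Let $h_t=\langle g_t,g_{t-1}\rangle$. Since $w_t=w_{t-1}-\alpha^{(0)}_{t-1}g_{t-1}$, we have $p_t^{(0)}=h_t$. The step size $\alpha^{(1)}_{t-1}$ acts on $w_t$ only through $\alpha^{(0)}_{t-1}$, with derivative $h_{t-1}$. Hence $p_t^{(1)}=h_th_{t-1}$.

While the weights have barely moved, $h_t$ is close to $G^2$. Level $1$ then grows linearly in $t$, level $0$ grows quadratically, and the distance travelled is of order $at^3$. This suggests that growth stops at $t\approx a^{-1/3}$ with a step size of order $a^{1/3}$. Section 4 proves this and its analogue at every height.

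### 3.2 The Gradients of a General Tower

**Lemma 3.1.** *For $k,t\ge1$,*
$$p^{(k)}_t=p^{(k-1)}_tp^{(k-1)}_{t-1}=h_t\prod_{j<k}p^{(j)}_{t-1}. \tag{3}$$
*Consequently $p_t^{(k)}=0$ for $t\le k$, and $p^{(k)}_t=\prod_{i=0}^kh_{t-i}^{\binom ki}$ for $t>k$. Moreover,*
$$\alpha_t=\sum_{m=0}^{\min(n,t)}a_mS_m(t),\qquad S_m(t)=\sum_{t\ge t_0\ge\dots\ge t_{m-1}\ge m}\ \prod_{j<m}p^{(j)}_{t_j}, \tag{4}$$
*where $S_0=1$ and the sum $S_m(t)$ has $\binom tm$ terms.*

We call $(t_0,\dots,t_{m-1})$ a *path from level $m$*, and the product in (4) its *weight*. Only finitely many levels are active at any time, so the tower of height $n=\infty$ is well defined.

**Algorithm.** By Lemma 3.1 the tower takes the following explicit form.

> **Algorithm 1: Tower of height $n\le\infty$**
>
> **Input:** $w_0$ and $(a_k)_{k\le n}$. Set $w_1=w_0-a_0g_0$. For $t=1,2,\dots$, with $M_t=\min(n,t)$:
> 1. Set $p_t^{(0)}=\langle g_t,g_{t-1}\rangle$, and $p_t^{(k)}=p_t^{(k-1)}p_{t-1}^{(k-1)}$ for $1\le k<M_t$.
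> 2. For $k=M_t-1,\dots,0$, set $\alpha_t^{(k)}=\alpha_{t-1}^{(k)}+\alpha_t^{(k+1)}p_t^{(k)}$. Leave the other levels unchanged.
> 3. Set $w_{t+1}=w_t-\alpha_t^{(0)}g_t$.

Each level responds differently to a rescaling of the loss.

**Lemma 3.2.** *Let $\Gamma>0$. The points $Lw_t/\Gamma$ and the step sizes $L\Gamma^{2^{k+1}-2}\alpha_t^{(k)}$ are a run of the tower on $\tilde f(v)=L\Gamma^{-2}f(\Gamma v/L)$. This function has a $1$-Lipschitz gradient, initial gradient norm $G/\Gamma$, and initial gap $L\Delta/\Gamma^2$.*

Both lemmas are proved in Appendix A.1.

## 4 Theoretical Analysis

### 4.1 Sensitivity at a Fixed Height

Our first theorem allows nonconvex objectives and unequal initial values.

**Theorem 4.1.** *Let $n<\infty$ and $\eta=\max_{k\le n}a_k^{1/(k+1)}$. There are constants $\eta_0,c,C>0$, depending only on $n,L,\Delta,G$, with the following property. If $\eta\le\eta_0$, then $\alpha_t$ is nondecreasing and*
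$$\alpha_t\le C\eta\le\frac1{2L}\quad\text{for all }t,\qquad\alpha_t\ge c\eta\quad\text{for }t\ge C/\eta .$$
*In particular, for fixed $\varepsilon$, a tower initialized at $a\to0$ has $\tau_\varepsilon=\Theta(a^{-1/(n+1)})$.*

The proof is in Appendix A.3. The theorem confirms the hypothesis for small initial values: up to constants, the top-level hyperparameter enters only through its $(n+1)$-st root.

### 4.2 Sensitivity at Every Height

The constants in Theorem 4.1 depend on $n$, so it does not say what happens when levels are added at a fixed $a$. For a tower initialized at $a$, define
$$b_k=La\,G^{2^{k+1}-2},\qquad\theta_n=\sup_{0\le k\le n}b_k^{1/(k+1)} .$$

**Theorem 4.2.** *Let $f$ be convex, and let the tower of height $n\le\infty$ be initialized at $a$. If $\theta_n\le10^{-6}/D$, then $\alpha_t$ is nondecreasing and*
$$\frac{\theta_n}{12000}\le L\alpha_t\le32D\theta_n\qquad\text{for all }t\ge\frac{3}{\theta_n}\min\Big\{n+1,\ \log_2\frac1{La}\Big\}.$$

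**High-level idea.** For the upper bound, we treat the total decrease of the loss as an extra level beneath the tower. An interpolation inequality between consecutive levels then bounds the step size in terms of this decrease, which is at most $\Delta$. The inequality loses only a factor $e$, however many levels it crosses.

For the lower bound, we show that a constant fraction of the paths in (4) keep half of their ideal weight. Level $j$ amplifies changes in the gradient by a factor $2^j$, so it is reliable only while the weights have moved a distance of order $2^{-j}$. A ballot argument shows that many paths use level $j$ when this distance is still of order $e^{-3j/4}$. The errors are summable because $2e^{-3/4}<1$.

The two bounds are proved in Appendices A.2 and A.4.

### 4.3 A Phase Transition for Tall Towers

Write $\ell=\log(1/(La))$ and $\gamma=|\log G^2|$.

**Theorem 4.3.** *Let $f$ be convex, and let the tower be initialized at $a<1/L$. Asymptotics refer to $a\to0$ with $f,w_0,\varepsilon$ fixed.*

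*(a) **Saturation.** Let $G<1$, and put*
$$n_s=\min\{k\ge0:(k2^k+1)\gamma\ge\ell\}=(1+o(1))\log_2\ell .$$
*For small $a$, Theorem 4.2 applies at every height $n\le\infty$. The quantity $\theta_n$ increases strictly up to $n=n_s$ and is constant afterwards. The infinite tower has*
$$\tau_\varepsilon=\exp\big((1+o(1))\,\ell/\log_2\ell\big),$$
*and the minimum of $\tau_\varepsilon$ over all heights satisfies the same estimate.*

*(b) **Insensitivity.** Let $G=1$ and $n+1=\lfloor\ell/\log(10^6D)\rfloor$. For small $a$, the step size lies between $c/(DL)$ and $1/(2L)$ after $O(D\ell)$ iterations, where $c>0$ is an absolute constant. Hence $\tau_\varepsilon=O(\ell)$. Every height has $\tau_\varepsilon=\Omega(\ell)$, and heights $n=o(\ell)$ have $\sup_t\alpha_t\to0$.*

*(c) **Divergence.** Let $G>1$, and let $f$ be strongly convex. Put $\Lambda=10^6\kappa$ and $N=\lceil\log_2(1+\ell/\gamma)\rceil$. Suppose that $\ell$ lies outside*
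$$E=\bigcup_{k\ge0}\big\{x:\ |x-(2^k-1)\gamma|\le(k+1)\log\Lambda\big\}.$$
*Then every tower of height $n<N$ converges linearly. For every height $N\le n\le\infty$, the norm $\|g_t\|$ tends to infinity at least doubly exponentially. The set $E\cap[0,x]$ has Lebesgue measure $O(\log^2x)$ as $x\to\infty$.*

Parts (a) and (c) refute the hypothesis in its unrestricted form. In (a), even infinitely many levels leave a cost larger than every power of $\log(1/a)$. In (c), one additional level turns a convergent method into a divergent one. Part (b) gives a remedy, since dividing the loss by its initial gradient norm makes $G=1$ and leaves $D$ unchanged.

The argument for (c) also shows that height does not repair a step size that is far too large.

**Theorem 4.4.** *Let $f$ be $\mu$-strongly convex and $G\ge1$. Every tower of height $n\le\infty$ initialized at $a\ge64/\mu$ has $\|g_t\|\to\infty$.*

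Both theorems are proved in Appendix A.5.

### 4.4 Stochastic Gradients

Now run Algorithm 1 with $g_t=g(w_t,\xi_t)$, where the $\xi_t$ are i.i.d. Assume that $\mathbb E\,g(w,\xi)=\nabla f(w)$, that each $g(\cdot,\xi)$ is $L$-Lipschitz, and that $\|g(w,\xi)-\nabla f(w)\|\le\sigma$. The mean signal received by level $k$ at a fixed point $w$ is
$$\rho_k(w)=\mathbb E\prod_{i=0}^k\big\langle g(w,\xi_i),g(w,\xi_{i+1})\big\rangle^{\binom ki}.$$
This expression involves odd moments of the noise, so its sign is not evident.

**Lemma 4.5.** *For every such noise distribution, every $k$ and every $w$, we have $\rho_k(w)\ge0$.*

**Theorem 4.6.** *Let $1\le n<\infty$, and suppose that $\rho_k(w_0)\ne0$ for all $k<n$. For each $\varepsilon\in(0,1)$ there are $c,C>0$ such that the tower initialized at $a$ satisfies*
$$\Pr\big(c\,a^{-1/(n+1)}\le\tau_\varepsilon\le C\,a^{-1/(n+1)}\big)\to1\qquad\text{as }a\to0 .$$

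The condition always holds for $n\le2$, because $\rho_0(w_0)=G^2$ and $\rho_1(w_0)=\mathbb E\langle\nabla f(w_0),g(w_0,\xi)\rangle^2\ge G^4$. For any fixed $n$ it holds at all sufficiently large mini-batch sizes, because $\rho_k(w_0)\to G^{2^{k+1}}$ by bounded convergence. The proofs are in Appendix A.6.

## 5 Comparison with Published Experiments

We report no new experiments. Those of Chandra et al. [5] use neural networks and stochastic gradients, so the comparison is qualitative.

**Robustness to small step sizes.** Theorems 4.1 and 4.6 show that the slope of $\log\tau_\varepsilon$ against $\log(1/a)$ is asymptotically $1/(n+1)$. It flattens with every level.

**Saturation.** In Theorem 4.3(a), the saturation height grows only like $\log_2\log(1/a)$. For $G^2=1/2$, the formula gives $n_s=4$ at $La=10^{-8}$ and $n_s=6$ at $La=10^{-100}$.

**Failure at large step sizes.** Theorem 4.4 gives a regime in which no height helps.

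## 6 Related Work

Baydin et al. [3] prove convergence for a variant of hypergradient descent whose step size is driven to a prescribed limit. Martínez Rubio [13] also analyzes the one-level method. Gao et al. [8] and Chu et al. [6] interpret a single hypergradient update as online learning and obtain guarantees competitive with the best fixed step size or preconditioner. Their methods use normalized feedback and safeguards. Jie et al. [10] combine global, layer-wise and parameter-wise learning rates, which is a different hierarchy from the recursion in (2). The towers and the level-by-level chain rule that defines them are due to Chandra et al. [5]. We know of no earlier convergence rate or sensitivity bound for towers of height at least two.

Other adaptive methods achieve logarithmic or smaller dependence on an initial scale [4, 9, 12]. Our results locate towers relative to them. Towers of fixed height pay a power of $1/a$, while suitably tall towers on a normalized convex loss pay an additive logarithm.

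Several of our tools are classical. Sums over paths are standard for computational graphs [2]. Lemma A.2 is a discrete interpolation inequality in the spirit of Landau and Kolmogorov. The path count uses the reverse-martingale form of the ballot argument (see [16] for ballot theorems). Lemma 4.5 is an instance of reflection positivity [7], and Theorem 4.6 uses the ODE method of stochastic approximation [11].

## 7 Conclusion

**Summary.** We determined how the step size learned by a tower of gradient-descent hyperoptimizers depends on a small initialization. At a fixed height $n$, the tower takes an $(n+1)$-st root. As the height grows on a convex problem, the initial gradient norm decides whether the benefit saturates, continues to full insensitivity, or, under strong convexity, ends in divergence.

**Limitations and Future Directions.** We treat plain gradient steps, and towers of Adam or momentum optimizers need a separate analysis. The bounds of Theorem 4.2 match in $a$ and $n$ but differ by a factor of order $D$, and the numerical constants are not optimized. Apart from the divergence results, we do not describe the range $\theta_n>10^{-6}/D$, which includes the infinite tower at $G=1$. The stochastic theorem concerns a fixed height and a fixed accuracy, and makes no claim about later iterations.

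## References

[1] L. B. Almeida, T. Langlois, J. D. Amaral, and A. Plakhov. Parameter adaptation in stochastic optimization. In *On-Line Learning in Neural Networks*, 1998.

[2] F. L. Bauer. Computational graphs and rounding error. *SIAM Journal on Numerical Analysis*, 1974.

[3] A. G. Baydin, R. Cornish, D. Martínez Rubio, M. Schmidt, and F. Wood. Online learning rate adaptation with hypergradient descent. *ICLR*, 2018.

[4] Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022.

[5] K. Chandra, A. Xie, J. Ragan-Kelley, and E. Meijer. Gradient descent: The ultimate optimizer. *NeurIPS*, 2022. Preprint version: arXiv:1909.13371, 2019.

[6] Y.-C. Chu, W. Gao, Y. Ye, and M. Udell. Provable and practical online learning rate adaptation with hypergradient descent. arXiv:2502.11229, 2025.

[7] J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon. Phase transitions and reflection positivity I. *Communications in Mathematical Physics*, 1978.

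[8] W. Gao, Y.-C. Chu, Y. Ye, and M. Udell. Gradient methods with online scaling. *COLT*, 2025.

[9] M. Ivgi, O. Hinder, and Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*, 2023.

[10] R. Jie, J. Gao, A. Vasnev, and M.-N. Tran. Adaptive hierarchical hyper-gradient descent. arXiv:2008.07277, 2020.

[11] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[12] Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. *ICML*, 2020.

[13] D. Martínez Rubio. *Convergence Analysis of an Adaptive Method of Gradient Descent*. MSc thesis, University of Oxford, 2017.

[14] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[15] R. S. Sutton. Adapting bias by gradient descent: An incremental version of delta-bar-delta. *AAAI*, 1992.

[16] L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

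## A Theoretical Proofs

### A.1 Formulas and Normalization

**The proof of Lemma 3.1.** In iteration $t-1$, the value $\alpha^{(k)}_{t-1}$ affects $w_t$ only through $\alpha^{(k-1)}_{t-1}$. By (2), the derivative of the latter with respect to the former is $p^{(k-1)}_{t-1}$. The chain rule gives the first equality in (3), and iterating it in $k$ gives the second. The vanishing for $t\le k$ and the product formula follow by induction on $k$, using Pascal's rule.

Summing (2) gives
$$\alpha_t^{(k)}=a_k+\sum_{s=k+1}^tp_s^{(k)}\alpha_s^{(k+1)}\qquad(k<n).$$
Substituting this identity into itself gives (4). A path is a multiset of size $m$ from $\{m,\dots,t\}$, so there are $\binom tm$ paths. ∎

**The proof of Lemma 3.2.** The gradient of $\tilde f$ at $Lw_t/\Gamma$ is $g_t/\Gamma$, so the weight update holds with step size $L\alpha_t$. By Lemma 3.1, $p_t^{(k)}$ is homogeneous of degree $2^{k+1}$ in the gradients. Multiplying (2) by $L\Gamma^{2^{k+1}-2}$ therefore gives (2) for the rescaled quantities. The properties of $\tilde f$ are immediate. ∎

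In Appendices A.2–A.5 we work with the rescaled run, and keep the symbols $w_t,g_t,h_t,\alpha_t,p_t^{(k)}$ for it. Its initial values are denoted by $b_k$ and its initial gap by $D$. We use two normalizations.

- **Convex normalization.** For convex $f$, take $\Gamma=G$. Then $\|g_0\|=1$, and $b_k$ and $D$ agree with the main text.
- **General normalization.** For arbitrary $f$, take $\Gamma=\sqrt{2L\Delta}$. The gap is then $D=1/2$.

Call $t$ *safe* if $\alpha_0,\dots,\alpha_{t-1}\in(0,1/2]$. In both normalizations, $\|g_t\|\le1$ at every safe time. In the first, gradient norms do not increase, by Lemma 2.1. In the second, the loss does not increase, so $\|g_t\|^2\le2D=1$.

Put $X_t=\sum_{s<t}\alpha_s$. We use repeatedly that $\prod_i x_i\ge1-\sum_i(1-x_i)$ for numbers $x_i\in[0,1]$.

**Lemma A.1.** *Let $t$ be safe and $1\le s\le t$. Then:*

1. *$0\le h_s\le\min\{1,2\|g_s\|^2\}$ and $0\le p_s^{(k+1)}\le p_s^{(k)}\le1$.*
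2. *$\alpha_0\le\dots\le\alpha_t\le\sum_{k\le n}b_k\binom tk$ and $X_t\le\sum_{k\le n}b_k\binom t{k+1}$.*
3. *$\|g_s-g_0\|\le X_t$ and $h_s\ge\|g_0\|^2-2X_t$.*
4. *If $\|g_0\|=1$, then $p_t^{(j)}\ge1-2^{j+1}X_t$ for $j<t$.*

*Proof.* Lemma 2.1 gives $\|g_s-g_{s-1}\|\le\|g_{s-1}\|/2$. Hence $h_s\ge0$ and $\|g_{s-1}\|\le2\|g_s\|$. Together with (3), this proves item 1. Item 2 follows from (4), since all path weights lie in $[0,1]$ and $\sum_{s<t}\binom sk=\binom t{k+1}$.

For item 3, use $\|g_s-g_0\|\le\|w_s-w_0\|\le X_t$ and
$$h_s=\|g_0\|^2+\langle g_s-g_0,g_{s-1}\rangle+\langle g_0,g_{s-1}-g_0\rangle .$$
Finally, $p_t^{(j)}$ is a product of $2^j$ factors $h_s$, which gives item 4. ∎

### A.2 The Upper Bound on the Step Size

**Lemma A.2.** *Let $0\le q_1(t)\le\dots\le q_{m+1}(t)$. Define $v_0\equiv1$ and, for $1\le j\le m+1$,*
$$v_j(0)=0,\qquad v_j(t)=v_j(t-1)+q_j(t)\,v_{j-1}(t).$$
*Then $v_m(t)\le e\,v_{m+1}(t)^{m/(m+1)}$, with the convention $0^0=1$.*

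*Proof.* The case $m=0$ is trivial. Put $r_j=(j!\,v_j)^{1/j}$. We show by induction on $j=1,\dots,m$ that $r_j\le r_{j+1}$ at all times.

We have $v_{j-1}\le r_j^{j-1}/(j-1)!$. This is trivial for $j=1$, and otherwise follows from $r_{j-1}\le r_j$. The function $\phi(v)=(j!\,v)^{(j+1)/j}/(j+1)!$ is convex, and $\phi'(v_j)=r_j/j$. Therefore
$$\phi(v_j(t))-\phi(v_j(t-1))\le\frac{r_j(t)}j\,q_j(t)\,v_{j-1}(t)\le q_j(t)\,v_j(t)\le v_{j+1}(t)-v_{j+1}(t-1).$$
Summing over time gives $\phi(v_j)\le v_{j+1}$, which is the same as $r_j\le r_{j+1}$. It follows that
$$v_m\le\frac{r_{m+1}^m}{m!}=\frac{m+1}{((m+1)!)^{1/(m+1)}}\,v_{m+1}^{m/(m+1)}\le e\,v_{m+1}^{m/(m+1)}.\qquad∎$$

**Lemma A.3.** *In either normalization, let $n\le\infty$, and suppose that $b_k\le\theta^{k+1}$ for all $k\le n$, where $\theta\le1/(64D)$. Then every time is safe, and $\alpha_t\le32D\theta$ for all $t$.*

*Proof.* We have $0<\alpha_0=b_0\le\theta\le32D\theta$. Suppose that $0<\alpha_s\le32D\theta\le1/2$ for all $s<t$. Then $t$ is safe, and $\alpha_t>0$ by Lemma A.1.

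Lemma 2.1 gives $\sum_{s<t}\alpha_s\|g_s\|^2\le4D/3$. By Lemma A.1(1),
$$U:=\sum_{s=1}^t\alpha_sh_s\le\frac{8D}3+\alpha_t .$$
By (4), $U=\sum_mU_m$, where $U_m=b_m\sum_{s=1}^th_sS_m(s)$.

Apply Lemma A.2 up to time $t$, with $q_j(s)=p_s^{(m-j)}$ for $j\le m$ and $q_{m+1}(s)=h_s$. These are ordered by Lemma A.1(1). We have $v_m=S_m$ and $v_{m+1}(t)=U_m/b_m$. Hence
$$b_mS_m(t)\le e\,b_m^{1/(m+1)}U_m^{m/(m+1)}\le e\theta\,(2U_m+2^{-m}).$$
The last inequality follows by distinguishing whether $U_m\ge2^{-(m+1)}$.

Summing over $m$ and using $1\le2D$ gives
$$\alpha_t\le2e\theta(U+1)\le2e\theta\,(14D/3+\alpha_t).$$
Since $2e\theta\le e/16<0.17$, rearranging yields $\alpha_t\le32D\theta$. ∎

### A.3 Fixed Height

**The proof of Theorem 4.1.** The case $n=0$ is immediate, so let $n\ge1$. Use the general normalization, and put $\theta=\max_kb_k^{1/(k+1)}$. By Lemma 3.2, the ratio $\theta/\eta$ lies between two positive constants depending only on $n,L,\Delta$. For $\theta\le1/32$, Lemmas A.3 and A.1 show that $\alpha_t$ is nondecreasing and at most $16\theta$.

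Let $\zeta=\|g_0\|^2\in(0,1]$ and $T=\lfloor\zeta/(64\theta)\rfloor$. For small $\theta$ we have $T\ge n$ and $T\ge\zeta/(128\theta)$. Since $X_T\le\zeta/4$, Lemma A.1(3) gives $h_s\ge\zeta/2$ for $s\le T$.

Choose $m$ with $b_m=\theta^{m+1}$. The weight of a path from level $m$ is a product of $2^m-1$ factors $h_s$. Using $\binom Tm\ge(T/n)^m$, we obtain
$$\alpha_T\ge\theta^{m+1}\binom Tm\Big(\frac\zeta2\Big)^{2^m-1}\ge\theta\Big(\frac{\zeta}{128n}\Big)^n\Big(\frac\zeta2\Big)^{2^n}.$$
Monotonicity extends this bound to all $t\ge T$. Undoing the normalization and applying (1) completes the proof. ∎

### A.4 Every Height

**The proof of Theorem 4.2.** Use the convex normalization, and write $\theta=\theta_n$ and $H=G^2$. By Lemmas A.3 and A.1, every time is safe, $\alpha_t$ is nondecreasing, and the upper bound holds. It remains to prove the lower bound.

*Step 1: the dominant level.* For $k\le n$, put $x_k(t)=b_k\binom t{k+1}$. Then $X_t\le\sum_kx_k(t)$, and for $k<\min(n,t)$,
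$$\frac{x_{k+1}(t)}{x_k(t)}=H^{2^k}\,\frac{t-k-1}{k+2}. \tag{5}$$

Let $\delta=1/400$. Let $T$ be the first time at which $\max_kx_k(T)\ge\delta$, and let $m$ attain this maximum. Such a time exists because $x_0(t)=b_0t$. From
$$\delta\le x_m(T)\le\Big(\frac{e\theta T}{m+1}\Big)^{m+1}$$
and $\theta\le2\cdot10^{-6}$, we get
$$\frac T{m+1}\ge\frac\delta{e\theta}\ge100 .$$
By the minimality of $T$,
$$x_m(T)=x_m(T-1)\,\frac T{T-m-1}\le2\delta .$$

*Step 2: the levels above $m$.* Suppose that $m<n$. Since $x_{m+1}(T)\le x_m(T)$, equation (5) gives
$$H^{2^m}\le\frac{m+2}{T-m-1}\le\frac{3(m+1)}T\le\frac12. \tag{6}$$
For $k>m$ we then have $H^{2^k}\le H^{2^m}/2$. At time $T$, the ratio (5) is therefore at most half of its value at $k=m$, and so at most $1/2$. Hence
$$\sum_{k>m}x_k(T)\le4\delta .$$
This also holds if $m=n$, when the sum is empty.

*Step 3: the levels below $m$.* Suppose that $m\ge2$. Since $x_m(T)\ge x_{m-1}(T)$, equation (5) gives $H^{2^{m-1}}\ge m/T$. For $k\le m-2$ it follows that
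$$H^{2^k}\ge\min\{1,H^{2^{m-2}}\}\ge\sqrt{m/T}.$$
For such $k$ and for $T/3\le t\le T$, we have $t-k-1\ge T/4$ and $k+2\le m$. Thus
$$\frac{x_{k+1}(t)}{x_k(t)}\ge\frac14\sqrt{T/m}\ge2. \tag{7}$$
Consequently $\sum_{k<m}x_k(t)\le2x_{m-1}(t)$ in this range of $t$. This is also true for $m=1$.

Now let $m\ge1$. For $k\ge m-1$ and $t\le T$ we have $x_k(t)\le(t/T)^mx_k(T)$. Combining this with Step 2 gives $X_t\le10\delta\,(t/T)^m$ for $T/3\le t\le T$. Since $X_t$ is nondecreasing and $\lceil T/3\rceil\le0.4\,T$,
$$X_t\le10\delta\max\{t/T,\ 0.4\}^m\qquad(0\le t\le T). \tag{8}$$

*Step 4: counting paths of large weight.* We claim that
$$S_m(T)\ge\frac1{10}\binom Tm. \tag{9}$$
This is trivial for $m=0$, so let $m\ge1$. The substitution $u_j=T-t_j+j+1$ is a bijection from the paths in $S_m(T)$ to the subsets $\{u_0<\dots<u_{m-1}\}$ of $\{1,\dots,T\}$.

Choose such a subset uniformly at random, and let $K(u)$ count its elements in $\{1,\dots,u\}$. Given $K(u),\dots,K(T)$, those elements form a uniform subset of $\{1,\dots,u\}$ of size $K(u)$. Thus $K(u)/u$, read in the order $u=T,\dots,1$, is a nonnegative martingale with mean $m/T$. By Doob's maximal inequality, with probability at least $1/5$,
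$$\frac{K(u)}u\le\frac{5m}{4T}\qquad\text{for all }u .$$

On this event, $K(u_j)=j+1$ implies $u_j\ge0.8(j+1)T/m$. Since $T/m\ge100$,
$$t_j=T-u_j+j+1\le T\Big(1-\frac{3(j+1)}{4m}\Big).$$
Because $0.4<e^{-3/4}$ and $j+1\le m$, inequality (8) now gives $X_{t_j}\le10\delta e^{-3(j+1)/4}$. By Lemma A.1(4), the weight of the path is at least
$$1-\sum_{j<m}2^{j+1}X_{t_j}\ge1-10\delta\sum_{i\ge1}(2e^{-3/4})^i\ge1-180\delta\ge\frac12 .$$
All other paths have nonnegative weight, which proves (9).

*Step 5: comparison with $\theta$.* Put $\lambda=3(m+1)/T$. By (4) and (9),
$$\alpha_T\ge\frac{b_m}{10}\binom Tm\ge\frac{m+1}{10T}\,x_m(T)\ge\frac{\lambda}{12000}.$$

For $k\le m$ we have $b_k(T/(k+1))^{k+1}\le x_k(T)\le1$, so $b_k\le\lambda^{k+1}$. For $m\le k<n$, inequality (6) gives $b_{k+1}/b_k=H^{2^k}\le\lambda$. Hence $b_k\le\lambda^{k+1}$ for every $k\le n$, that is, $\theta\le\lambda$. We conclude that
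$$\alpha_T\ge\frac{\theta}{12000},\qquad T\le\frac{3(m+1)}\theta .$$

Finally, $m\le n$, and also $m+1\le\log_2(1/b_0)$. For $m=0$ the latter follows from $b_0\le\theta\le1/2$. For $m\ge1$ it follows from $2^{m-1}b_0\le x_{m-1}(T)\le2\delta$, by (7). Since $b_0=La$ and $\alpha_t$ is nondecreasing, the theorem follows. ∎

### A.5 The Phase Transition

After a step overshoots, the terms of (4) have mixed signs. The next lemma shows that they cannot cancel. Recall that $M_t=\min(n,t)$, and put
$$Q_t^{(j)}=\max\Big\{1,\ \max_{s\le t}|p_s^{(j)}|\Big\}.$$

**Lemma A.4.** *Use the convex normalization. Let $f$ be strongly convex, let $1\le n\le\infty$, and let $b_k$ be nondecreasing in $k$. Suppose that at some time $t\ge0$:*

1. *$\prod_{j<M_t}\big(|p_t^{(j)}|/Q_t^{(j)}\big)\ge1/2$;*
2. *$\|g_t\|^2\ge\frac12\max_{s\le t}\|g_s\|^2$;*
3. *$|\alpha_t|\ge\kappa2^{t+6}$.*

*Then the gradient norms tend to infinity at least doubly exponentially.*

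*Proof.* We show that the three conditions hold again at time $t+1$. Put $R=|\alpha_t|/(8\kappa)\ge2^{t+3}$ and $M=M_{t+1}\ge1$.

The rescaled function is $(1/\kappa)$-strongly convex. Thus $\langle g_{t+1}-g_t,-\alpha_tg_t\rangle\ge\alpha_t^2\|g_t\|^2/\kappa$, whatever the sign of $\alpha_t$. It follows that
$$|h_{t+1}|\ge(|\alpha_t|/\kappa-1)\|g_t\|^2\ge4R\|g_t\|^2 .$$
In particular $\|g_{t+1}\|\ge4R\|g_t\|$, so condition 2 persists.

Condition 2 and $\|g_0\|=1$ give $Q_t^{(0)}\le2\|g_t\|^2$. Equation (3) gives $Q_t^{(k)}\le Q_t^{(0)}\prod_{j<k}Q_t^{(j)}$. Each factor in condition 1 is at most $1$, so every partial product there is at least $1/2$. For $k<M$ we have $k\le M_t$, and hence
$$|p_{t+1}^{(k)}|=|h_{t+1}|\prod_{j<k}|p_t^{(j)}|\ge\frac{|h_{t+1}|}{2Q_t^{(0)}}\,Q_t^{(k)}\ge R\,Q_t^{(k)}. \tag{10}$$
So $|p_{t+1}^{(k)}|=Q_{t+1}^{(k)}$, and condition 1 persists.

Consider the term $Z=b_M\prod_{j<M}p_{t+1}^{(j)}$ in the expansion (4) of $\alpha_{t+1}$. Every other term has a coefficient $b_m\le b_M$, and replaces at least one factor $p_{t+1}^{(j)}$ by an earlier value or by $1$. By (10), its magnitude is at most $|Z|/R$. There are at most $2^{t+1}$ terms, so $|\alpha_{t+1}|\ge|Z|/2$.

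The expansion of $\alpha_t$ consists of at most $2^t$ of these other terms, so $|\alpha_t|\le2^t|Z|/R$. Therefore
$$|\alpha_{t+1}|\ge\frac{R\,|\alpha_t|}{2^{t+1}}=\frac{\alpha_t^2}{\kappa2^{t+4}} .$$
With $Y_t=|\alpha_t|/(\kappa2^{t+5})\ge2$, this reads $Y_{t+1}\ge Y_t^2$, so condition 3 persists. By induction, $Y_t$ grows at least doubly exponentially. The same holds for $\|g_t\|$, because $\|g_{t+1}\|\ge4R\|g_t\|\ge Y_t\|g_t\|$. ∎

**The proof of Theorem 4.3.**

*(a)* We have $\log(1/\theta_n)=\min_{k\le n}\varphi(k)$, where
$$\varphi(k)=\frac{\ell+(2^k-1)\gamma}{k+1}.$$
Since $(k+2)\varphi(k+1)=(k+1)\varphi(k)+2^k\gamma$, the inequality $\varphi(k+1)<\varphi(k)$ holds exactly when $(k2^k+1)\gamma<\ell$. So $\varphi$ decreases strictly up to $n_s$ and is nondecreasing afterwards.

The definition of $n_s$ gives $n_s=(1+o(1))\log_2\ell$ and $2^{n_s}\gamma=O(\ell/n_s)$. Hence
$$\log(1/\theta_\infty)=(1+o(1))\,\ell/\log_2\ell .$$
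In particular $\theta_n\le\theta_\infty\to0$, so Theorem 4.2 applies at all heights. By (1), every height has $\tau_\varepsilon=\Omega(1/\theta_\infty)$, and the infinite tower has $\tau_\varepsilon=O(\ell/\theta_\infty)$. The factor $\ell$ is absorbed in the $o(1)$ term.

*(b)* Here $\theta_n=e^{-\ell/(n+1)}$. For the stated height, $\theta_n$ is at most $10^{-6}/D$ and tends to this value. Theorem 4.2 and (1) give the claims for this height. If $n=o(\ell)$, then $\theta_n\to0$, and Theorem 4.2 gives $\sup_t\alpha_t\to0$.

For the lower bound at an arbitrary height, suppose that $b_02^t<1-\varepsilon$. Induction with Lemma A.1(2) gives $0<\alpha_s\le b_02^s<1/2$ for $s<t$. So $t$ is safe and $X_t<1-\varepsilon$. Lemma A.1(3) gives $\|g_t\|>\varepsilon$. Hence $\tau_\varepsilon\ge\log_2((1-\varepsilon)/(La))$.

*(c)* We have $\log b_k=(2^k-1)\gamma-\ell$. So $b_k$ is increasing, and $N\ge1$ is the first index with $b_N\ge1$. Since $\ell\notin E$,
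$$b_k<\Lambda^{-(k+1)}\quad(k<N),\qquad b_N>\Lambda^{N+1}.$$
For $n<N$ this gives $\theta_n\le1/\Lambda\le10^{-6}/D$. Theorem 4.2 and Lemma 2.1 give linear convergence.

Now let $n\ge N$. By (4), the steps $\alpha_0,\dots,\alpha_{N-1}$ equal those of the tower of height $N-1$. Hence $N$ is safe. Lemma A.1 gives $Q_N^{(j)}=1$ for all $j$, and
$$X_N\le2^Nb_{N-1}\le(2/\Lambda)^N,\qquad\prod_{j<N}p_N^{(j)}\ge1-2^{N+1}X_N\ge\frac12 .$$
This is condition 1 of Lemma A.4 at time $N$. Condition 2 holds because $\|g_N\|\ge1-X_N$ and $\|g_s\|\le1$ for $s\le N$. All terms in the expansion of $\alpha_N$ are nonnegative, so $\alpha_N\ge b_N/2\ge\kappa2^{N+6}$, which is condition 3. Lemma A.4 gives divergence.

The $k$-th interval of $E$ has center $(2^k-1)\gamma$ and length $O(k+1)$. Only indices $k=O(\log x)$ give intervals meeting $[0,x]$, so their total length is $O(\log^2x)$. ∎

**The proof of Theorem 4.4.** Since $G\ge1$, the sequence $b_k$ is nondecreasing. For $n\ge1$, Lemma A.4 applies at $t=0$: its first two conditions are trivial, and $b_0=La\ge64\kappa$. For $n=0$, strong convexity gives $\|g_{t+1}\|\ge(\mu a-1)\|g_t\|$. ∎

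### A.6 Stochastic Gradients

We return to the original, unscaled variables.

**The proof of Lemma 4.5.** Let $V_i=g(w,\xi_i)$ and $r=\lceil k/2\rceil$. Define
$$\psi(x)=\mathbb E\Big[\prod_{i<r}\langle V_i,V_{i+1}\rangle^{\binom ki}\,\Big|\,V_r=x\Big].$$
Since $\binom ki=\binom k{k-i}$, the product defining $\rho_k$ is invariant under reversing $V_0,\dots,V_{k+1}$.

If $k=2r-1$, condition on the middle vector $V_r$. The two halves of the product are conditionally independent with the same mean, so $\rho_k=\mathbb E\,\psi(V_r)^2\ge0$.

If $k=2r$, condition on $V_r$ and $V_{r+1}$. With $q=\binom kr$,
$$\rho_k=\mathbb E\big[\psi(V_r)\langle V_r,V_{r+1}\rangle^q\,\psi(V_{r+1})\big]=\big\|\mathbb E[\psi(V_r)V_r^{\otimes q}]\big\|^2\ge0.\qquad∎$$

**The proof of Theorem 4.6.** Put $\eta=a^{1/(n+1)}$ and $y_t^{(k)}=\alpha_t^{(k)}/\eta^{k+1}$. Then $y_t^{(n)}=1$, and for $k<n$,
$$w_{t+1}=w_t-\eta\,y_t^{(0)}g_t,\qquad y_t^{(k)}=y_{t-1}^{(k)}+\eta\,y_t^{(k+1)}p_t^{(k)},\qquad y_0^{(k)}=\eta^{n-k}.$$

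*Step 1: the limiting equation.* Let $z(s)=(w(s),y^{(0)}(s),\dots,y^{(n-1)}(s))$ solve
$$\dot w=-y^{(0)}\nabla f(w),\qquad\dot y^{(k)}=y^{(k+1)}\rho_k(w),\qquad y^{(n)}\equiv1,\qquad z(0)=(w_0,0,\dots,0).$$
Write this system as $\dot z=F(z)$. The field $F$ is locally Lipschitz.

By Lemma 4.5 and downward induction on $k$, each $y^{(k)}$ is nonnegative and nondecreasing. Hence $f(w(s))$ is nonincreasing, and $\|\nabla f(w(s))\|^2\le2L\Delta$. Since the noise is bounded, each $\rho_k(w(s))$ is bounded. The solution thus grows at most polynomially and exists for all $s\ge0$.

By assumption and continuity, $\rho_k(w(s))>0$ for all $k<n$ on some interval $[0,s_1]$ with $s_1>0$. Downward induction gives $y^{(0)}(s_1)>0$, and $y^{(0)}(s)\ge y^{(0)}(s_1)$ for $s\ge s_1$. Also
$$\int_0^\infty y^{(0)}\|\nabla f(w)\|^2\,ds\le\Delta .$$
So there is $S<\infty$ with $\|\nabla f(w(S))\|<\varepsilon G$. By continuity, there is $s_0\in(0,S)$ with $\|\nabla f(w(s))\|>\varepsilon G$ on $[0,s_0]$.

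*Step 2: convergence to the limit.* Let $z_t=(w_t,y_{t-1}^{(0)},\dots,y_{t-1}^{(n-1)})$, with $y_{-1}^{(k)}=y_0^{(k)}$. This is a function of $\xi_0,\dots,\xi_{t-1}$. Let $\mathcal K$ be the set of points within distance $1$ of $z([0,S])$, and let $\nu$ be the first time at which $z_t\notin\mathcal K$. Implied constants below do not depend on $\eta$ or $t$.

For $t<\nu$, the gradients $g_0,\dots,g_t$ and the signals $p_t^{(k)}$ are bounded. Going down the levels, we obtain $z_{t+1}-z_t=O(\eta)$.

For $t\ge n$, let $\Phi_t(z)$ have $w$-component $-y^{(0)}g(w,\xi_t)$ and $y^{(k)}$-component
$$y^{(k+1)}\prod_{i=0}^k\big\langle g(w,\xi_{t-i}),g(w,\xi_{t-i-1})\big\rangle^{\binom ki}.$$
This random field depends only on $\xi_{t-n},\dots,\xi_t$, has mean $F$, and is uniformly bounded and Lipschitz on $\mathcal K$. Define
$$e_t=\big(\Phi_t(z_{t-n})-F(z_{t-n})\big)\mathbf 1\{z_{t-n}\in\mathcal K\}.$$
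For $n\le t<\nu$, the states $z_{t-n},\dots,z_{t+1}$ are within $O(\eta)$ of each other. Therefore
$$z_{t+1}-z_t=\eta\,\Phi_t(z_{t-n})+O(\eta^2)=\eta F(z_t)+\eta e_t+O(\eta^2).$$

The vector $e_t$ is bounded, is determined by $\xi_0,\dots,\xi_t$, and has mean zero given $\xi_0,\dots,\xi_{t-n-1}$. Along each residue class modulo $n+1$, these vectors are martingale differences. By Doob's $L^2$ inequality,
$$W:=\max_{t\le S/\eta}\Big\|\eta\sum_{n\le i<t}e_i\Big\|\qquad\text{satisfies}\qquad\mathbb EW^2=O(\eta).$$

The initial error and the first $n$ steps contribute $O(\eta)$. The exact solution satisfies $z(\eta(t+1))-z(\eta t)=\eta F(z(\eta t))+O(\eta^2)$. The discrete Gronwall inequality therefore gives
$$\max_{t\le\min(\nu,\,S/\eta)}\|z_t-z(\eta t)\|=O(\eta+W),$$
which tends to zero in probability. Whenever this maximum is less than $1$, we have $\nu>S/\eta$.

It follows that, with probability tending to one, $\|\nabla f(w_t)\|>\varepsilon G$ for all $t\le s_0/\eta$, while $\|\nabla f(w_t)\|<\varepsilon G$ at $t=\lfloor S/\eta\rfloor$. This proves the theorem with $c=s_0$ and $C=S$. ∎
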